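\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Learning Time of MAML-Based Federated Learning in Large Edge Networks --- The Value of Repeated Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) based on Model-Agnostic Meta-Learning (MAML) runs in synchronous rounds, each as long as the work of its slowest device. You et al.\ proposed minimizing the total duration of these rounds. Their hyperparameters reach squared gradient norm $\epsilon$ in time $O(\epsilon^{-4})$. We determine how far this can be improved when devices are plentiful. We consider non-convex losses with bounded gradients, Lipschitz gradients and Hessians, and bounded sampling variance, in unrestricted dimension. One stochastic gradient or Hessian-vector product takes one unit of time, there are at least $\epsilon^{-10}$ devices, and any number of them may work in parallel. If each device can join at most $R$ rounds, we prove that the optimal worst-case learning time is
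\[
\Theta\Big(\epsilon^{-1-\frac{1}{4(2^R-1)}}\Big),
\]
with constants independent of $R$. The exponents are $5/4,\,13/12,\,29/28,\dots$, and about $\log_2\log(1/\epsilon)$ visits per device are necessary and sufficient to match unlimited participation. The lower bound covers all randomized protocols, with arbitrary memory and messages. The same exponents arise without a visit limit when a sufficiently large population is available at random.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, learning time, lower bounds, mobile edge networks, model-agnostic meta-learning
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\IEEEPARstart{F}{ederated} Learning (FL) lets a base station (BS) train a model on data that stay on the user equipments (UEs)~\cite{mcmahan}. Since UEs hold different data, a single model may serve many of them badly. Model-Agnostic Meta-Learning (MAML)~\cite{finn} instead trains a starting point that each UE adapts by one gradient step. Per-FedAvg~\cite{perfedavg} is its federated version.

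You, Guo, Feng, Yang and Quek~\cite{you} asked how quickly MAML-based FL can be carried out in a mobile edge network. Their objective is the \textit{learning time}: the sum over rounds of the longest computation and upload time in the round. To reach squared gradient norm $\epsilon$, their AutoFL algorithm is tuned for $O(\epsilon^{-3})$ rounds with $O(\epsilon^{-1})$ samples per UE, which gives learning time $O(\epsilon^{-4})$. Each UE in their model has its own channel, so additional UEs of the same speed do not lengthen a round. This raises the question of how much time remains necessary when parallelism is free.

Other work gives partial answers, which we convert to the same convention for $\epsilon$. With tasks processed in parallel, the analyses in~\cite{fallah,hu} give $O(\epsilon^{-1})$ rounds of $O(\epsilon^{-1})$ samples. For Lipschitz Hessians, the Taylor argument of~\cite{hu} bounds the bias from $d$ samples by $O(1/d)$, which lowers the time to $O(\epsilon^{-3/2})$. Extrapolation shrinks the batch further, but needs higher derivatives and moments~\cite{he}. Multilevel Monte Carlo reduces the average batch~\cite{mlmc}, whereas a synchronous round waits for the largest one. Ishikawa~\cite{ishikawa} addressed this difficulty by reusing the expensive levels over several steps. Memory-based methods~\cite{moml} let a UE carry an estimate between rounds. On the negative side, the lower bounds in~\cite{hu} concern an abstract biased oracle, and those for parallel time in~\cite{woodworth,tyurin} concern objectives with unbiased stochastic gradients. None of these works identifies the optimal learning time of MAML-based FL.

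The difficulty is that every UE needs its \textit{own} gradient to perform the adaptation step. An error in that gradient causes a bias that averaging over UEs does not remove. A newly selected UE estimates its gradient from scratch, while a returning UE only has to account for the movement of the model since its last visit. The learning time therefore depends on how often the same UE can be used, and we find this dependence up to constant factors.

Our contributions are as follows. They hold for the smooth, bounded-variance losses of Section~\ref{sec:3}, accessed through gradients and Hessian-vector products, in the worst case over the model dimension.
\begin{itemize}
\item For $n\ge\epsilon^{-2}$ UEs, every protocol that uses each UE in at most $R$ rounds needs time $\Omega(\epsilon^{-e_R})$, where
\begin{equation}\label{eq:exponent}
e_R=1+\frac{1}{4(2^R-1)},\qquad e_\infty=1 .
\end{equation}
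No increase in the number of UEs overcomes this bound.
\item For $n\ge\epsilon^{-10}$, we give a protocol with time $O(\epsilon^{-e_R})$. It uses $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-1/2})$ samples per UE in total. Even with one visit per UE, the time is $O(\epsilon^{-5/4})$.
\item Suppose there is no visit limit, but each UE is available in each round independently with probability $n^{-\theta}$, where $\frac1{R+1}<\theta<\frac1R$. For $n$ above a power of $1/\epsilon$ that depends on $\theta$, the optimal time is again $\Theta(\epsilon^{-e_R})$.
\end{itemize}

Several of our tools are borrowed. The protocol combines the delayed levels of~\cite{ishikawa} with nested gradient differences~\cite{spider,snvrg}. The lower bound uses chains with hidden directions~\cite{carmon}, smooth gates~\cite{arjevani}, and a split of odd and even links between machines~\cite{shamir}. Its main new ingredient is a lock on each link, which a UE can open only by knowing its own gradient accurately. Links of several lengths then make this knowledge expire on several time scales. The resulting recursion resembles the one behind the grids for batched bandits~\cite{perchet}.

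Section~\ref{sec:2} gives the model, and Section~\ref{sec:3} states the bounds. Section~\ref{sec:4} develops the protocol, Section~\ref{sec:5} treats random availability, and Section~\ref{sec:6} concludes. The lower bound is proved in the Appendix.

\section{System Model and Problem Formulation}\label{sec:2}

\subsection{Machine Learning Model}

There are $n$ UEs. UE $i$ has its own stream of i.i.d.\ samples $\zeta$ and a loss $f_i(w)=\E\, l_i(w;\zeta)$ on $\R^m$. For an adaptation rate $\alpha>0$, the objective is
\begin{equation}
F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w)=f_i\big(w-\alpha\nabla f_i(w)\big),
\end{equation}
so that
\begin{equation}\label{eq:grad}
\nabla F_i(w)=\big(I-\alpha\nabla^2f_i(w)\big)\nabla f_i\big(w-\alpha\nabla f_i(w)\big).
\end{equation}
The losses are accessible only through \textit{calls}. In a call, UE $i$ chooses a point $w$, a direction $v$, and a fresh or previously used sample $\zeta$. It receives $l_i(w;\zeta)$, $\nabla l_i(w;\zeta)$ and $\nabla^2l_i(w;\zeta)v$.

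\subsection{Communication and Computation Model}

In round $k$, the BS selects a set $\mathcal A_k$ of any size and sends arbitrary messages to its members. Each $i\in\mathcal A_k$ makes $d_k^i$ adaptively chosen calls and then uploads an arbitrary message. We call this a \textit{visit} of UE $i$. Unselected UEs make no calls, and UEs do not communicate within a round. All parties may randomize and have unlimited memory. After $K$ rounds, the BS outputs $\hat w$. The learning time is
\begin{equation}\label{eq:time}
T=\sum_{k=1}^{K}\Big(1+\max_{i\in\mathcal A_k}d_k^i\Big).
\end{equation}
Up to constant factors, this is the objective of problem (P1) in~\cite{you} whenever the upload times and the times per sample lie between positive constants. We assume that uploads are decoded. Data-independent decoding failures and energy constraints only restrict a protocol, so our lower bound also holds in their presence.

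\subsection{Problem Formulation}

For $R\in\{1,2,\dots,\infty\}$, an \textit{$R$-visit protocol} selects each UE in at most $R$ rounds. As in~\cite{perfedavg,you}, the output is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) if $\E\|\nabla F(\hat w)\|^2\le\epsilon$. We study
\begin{equation}
T_R^*(\epsilon,n)=\sup_m\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \E\,T .
\end{equation}
The instances are the admissible ones defined below. The infimum is over $R$-visit protocols that return an $\epsilon$-FOSP on all of them in dimension $m$. The accuracy constraint in~\cite{you} bounds the average squared gradient over the iterates. A random iterate is then an $\epsilon$-FOSP, so lower bounds on $T_R^*$ apply to that constraint too.

\section{Learning Time Analysis of MAML-based FL}\label{sec:3}

\subsection{Preliminaries}

Fix positive constants $B,L,\rho,\sigma_G,\sigma_H,\gamma_G,\gamma_H,\Delta$ and $\alpha\in(0,1/L]$. Matrix norms are spectral norms. An instance is \textit{admissible} if it satisfies the following conditions, which underlie the analyses in~\cite{perfedavg,you}.

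\begin{assum}
Each $f_i$ has $\|\nabla f_i\|\le B$, an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Moreover, $F(0)-\inf F\le\Delta$.
\end{assum}

\begin{assum}
Each $l_i(\cdot\,;\zeta)$ is twice continuously differentiable. Its gradient and Hessian are unbiased, and at every point
\[
\E\|\nabla l_i-\nabla f_i\|^2\le\sigma_G^2,\qquad \E\|\nabla^2l_i-\nabla^2f_i\|^2\le\sigma_H^2 .
\]
\end{assum}

\begin{assum}
With $f=\frac1n\sum_if_i$, at every point
\[
\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\gamma_G^2,\qquad \frac1n\sum_i\|\nabla^2f_i-\nabla^2f\|^2\le\gamma_H^2 .
\]
\end{assum}

By \eqref{eq:grad}, $\|\nabla F_i\|\le2B$, and $\nabla F_i$ is Lipschitz with constant $L_F=4L+\alpha\rho B$. Below, $c,C,\epsilon_0>0$ and all implied constants depend only on the fixed constants above. They do not depend on $R$, $n$ or $m$.

\subsection{Analysis of Learning Time Bounds}

\begin{thm}\label{thm:lower}
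Let $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-2}$ and $R\in\{1,2,\dots,\infty\}$. There is a dimension $m$ in which, for every $R$-visit protocol, some admissible instance satisfies
\begin{equation}\label{eq:lower}
\Prob\big(T\le c\,\epsilon^{-e_R}\ \text{and}\ \|\nabla F(\hat w)\|^2<8\epsilon\big)\le\frac13 .
\end{equation}
\end{thm}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Let $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-10}$ and $R\in\{1,2,\dots,\infty\}$. In every dimension, there is an $R$-visit protocol that returns an $\epsilon$-FOSP on every admissible instance and always has $T\le C\epsilon^{-e_R}$. It uses $O(\epsilon^{-1})$ rounds, and each UE makes $O(\epsilon^{-1/2})$ calls in total.
\end{thm}

\begin{IEEEproof}
The proof is given in Section~\ref{sec:4}.
\end{IEEEproof}

\subsection{Discussions}

\begin{cor}\label{cor:main}
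For $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-10}$, we have $T_R^*(\epsilon,n)=\Theta(\epsilon^{-e_R})$ uniformly in $R$. In particular, $T_R^*=O(T_\infty^*)$ as $\epsilon\to0$ if and only if $R\ge\log_2\log(1/\epsilon)-O(1)$.
\end{cor}

\begin{IEEEproof}
An $\epsilon$-FOSP has $\|\nabla F(\hat w)\|^2<8\epsilon$ with probability at least $7/8$. By \eqref{eq:lower}, $T>c\epsilon^{-e_R}$ then has probability at least $7/8-1/3>1/2$. Theorem~\ref{thm:upper} gives the matching bound. Finally, $\epsilon^{1-e_R}$ is bounded exactly when $2^R=\Omega(\log(1/\epsilon))$.
\end{IEEEproof}

\begin{rem}
The exponent has a simple informal explanation. Let $r=\epsilon^{1/4}$. The hard instance is a route with $r^{-3}$ turns. To see the next turn, some UE must know its own gradient to accuracy $r$. This requires about $\min\{J^2,r^{-2}\}$ calls by that UE during the last $J$ turns. If a turn takes time $\bar c$ on average, the UE's earlier visits must lie within $\bar c^{1/2},\bar c^{3/4},\bar c^{7/8},\dots$ turns of the present. All $R$ visits together must supply $r^{-2}$ calls. Hence $\bar c^{\,2-2^{1-R}}\gtrsim r^{-2}$, which gives \eqref{eq:exponent}.
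\end{rem}

\begin{rem}
The dependence on $R$ is caused by adaptation. For $\alpha=0$, minibatch gradient descent with $O(1/\epsilon)$ new UEs per round and one call per UE takes time $O(1/\epsilon)$.
\end{rem}

\begin{rem}
In \cite[Theorem 1]{you}, all noise and bias terms carry a factor $\sum_iU_i^2$, which equals $1/n$ when the links are identical. Take $n\ge\epsilon^{-10}$ and one random UE per round. That bound would give an $\epsilon$-FOSP in $O(1/\epsilon)$ rounds with constant batches, and with probability $1-o(1)$ no UE would be used twice. Theorem~\ref{thm:lower} with $R=1$ rules this out, so the bound cannot hold as stated under i.i.d.\ sampling. The $O(\epsilon^{-4})$ prescription of~\cite{you} does not rely on this factor.
\end{rem}

\section{Staged Federated Learning}\label{sec:4}

The protocol moves the model by steps of a fixed length. A UE builds its gradient estimate in stages, one per visit, and uploads only at its last visit. Cheap uploads are collected often, and accurate uploads are collected rarely to correct their bias.

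\subsection{Visit Schedule}

Let $h$ be the least integer such that $r=3^{-h}$ satisfies $r^2\le c_1\sqrt\epsilon$, where $c_1$ is fixed below. Put
\[
\kappa=r^{-1/(2^R-1)},\qquad \delta_j^*=3^{-j}\kappa^{1-2^j}\quad(j\ge0),
\]
with $\kappa=1$ if $R=\infty$. Let $\bar R$ be the least $j$ with $\delta_j^*\le r$. Then $1\le\bar R\le\min\{R,h\}$. For $j<\bar R$, let $\delta_j$ be $\delta_j^*$ rounded up to a power of $3$, and let $\delta_{\bar R}=r$. These numbers decrease strictly from $\delta_0=1$. Since $(\delta_{j-1}^*)^2/\delta_j^*=9\cdot3^{-j}\kappa$,
\begin{equation}\label{eq:grid}
\delta_{j-1}^2/\delta_j\le81\cdot3^{-j}\kappa\qquad(1\le j\le\bar R).
\end{equation}

The iterates will satisfy $\|w_{t+1}-w_t\|\le r^2$. Write $P_j=\delta_j/r^2$ and $[t]_P=P\lfloor t/P\rfloor$. The \textit{anchors} of iteration $t$ are $a_j=w_{[t]_{P_j}}$ for $1\le j<\bar R$. We also write $a_{\bar R}=w_t$. Then $\|a_j-a_{j-1}\|\le\delta_{j-1}$ for $2\le j\le\bar R$.

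\subsection{Gradient Estimation}

For $\nu\in\{0,\dots,h\}$, UE $i$ produces a \textit{level-$\nu$ upload} for iteration $t$ as follows. It starts with $v=0$. At visit $j=1,\dots,\bar R$, it adds to $v$ the average of
\begin{equation}\label{eq:diff}
\nabla l_i(a_j;\zeta)-\nabla l_i(a_{j-1};\zeta)
\end{equation}
over $b_j$ fresh samples, omitting the second term when $j=1$. The batch sizes are
\[
b_j=\big\lceil2^j\delta_{j-1}^2/r^2\big\rceil\quad(j<\bar R),\qquad b_{\bar R}=\big\lceil4^{-\nu}\delta_{\bar R-1}^2/r^2\big\rceil .
\]
At the last visit, it takes two more fresh samples and uploads
\[
\big(I-\alpha\nabla^2l_i(w_t;\zeta')\big)\nabla l_i(w_t-\alpha v;\zeta).
\]
This vector has second moment at most $(4+\alpha^2\sigma_H^2)(B^2+\sigma_G^2)$.

Fix the anchors. Let $G_\nu(w)$ be the mean of this upload for a uniformly random UE when $w_t=w$, and put $\mathcal B_\nu=G_\nu-\nabla F$. Here $w$ ranges over the ball of radius $\delta_{\bar R-1}$ about $a_{\bar R-1}$, or over $\R^m$ if $\bar R=1$. The bias is small, and it also changes slowly.

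\begin{lem}\label{lem:bias}
For such points $w$ and $\tilde w$,
\[
\|\mathcal B_\nu(w)\|\le C4^\nu r^2,\qquad \|\mathcal B_\nu(w)-\mathcal B_\nu(\tilde w)\|\le C2^\nu r\,\|w-\tilde w\| .
\]
\end{lem}

\begin{IEEEproof}
Fix $i$. Integrating the Hessian noise along a segment shows that $\nabla l_i(a;\zeta)-\nabla l_i(a';\zeta)$ has variance at most $\sigma_H^2\|a-a'\|^2$. So \eqref{eq:diff} has variance at most $C\delta_{j-1}^2$, and this also holds for $j=1$.

Put $u=w-\alpha\nabla f_i(w)$ and $e=\alpha(\nabla f_i(w)-v)$. Define $\tilde u,\tilde e$ at $\tilde w$ using the same samples. The errors $e,\tilde e$ are centered and have second moments at most $C4^\nu r^2$. Also $\E\|e-\tilde e\|^2\le C\|w-\tilde w\|^2$.

Let $q_i(w)=\E\nabla f_i(u+e)-\nabla f_i(u)$. Taylor's formula gives $\|q_i(w)\|\le\frac\rho2\E\|e\|^2\le C4^\nu r^2$. Since $\E(e-\tilde e)=0$,
\begin{align*}
q_i(w)-q_i(\tilde w)={}&\E\int_0^1\big[\nabla^2f_i(u+se)-\nabla^2f_i(\tilde u+se)\big]e\,ds\\
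&+\E\int_0^1\big[\nabla^2f_i\big(\tilde u+\tilde e+s(e-\tilde e)\big)-\nabla^2f_i(\tilde u)\big](e-\tilde e)\,ds .
\end{align*}
Its norm is at most
\[
\rho\|u-\tilde u\|\,\E\|e\|+\rho\,\E\big[(\|e\|+\|\tilde e\|)\|e-\tilde e\|\big]\le C2^\nu r\|w-\tilde w\| .
\]
Finally, $\mathcal B_\nu=\frac1n\sum_i(I-\alpha\nabla^2f_i)q_i$. The matrix factors have norm at most $2$ and are $\alpha\rho$-Lipschitz. As $2^\nu r\le1$, both claims follow.
\end{IEEEproof}

\subsection{Implementation}

Let $N=\lceil\Delta/r^4\rceil$, $S=\lceil\epsilon^{-13/4}\rceil$ and $p_\nu=3^{h-\nu}$. Level $\nu$ is collected from $S$ UEs once every $p_\nu$ iterations. The total number of uploads is at most $N(h+1)S\le\epsilon^{-4.4}$ for small $\epsilon$. Algorithm~\ref{alg:1} visits each UE at most $\bar R\le R$ times.

\begin{algorithm}[h]
\caption{Staged Federated Learning}\label{alg:1}
Set $w_0=0$. Assign distinct UEs to all planned uploads, uniformly at random\;
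\For{$t=0,\dots,N-1$}{
 \For{$j=1,\dots,\bar R-1$ such that $P_j\mid t$}{
  In one round, all UEs assigned to iterations $t,\dots,t+P_j-1$ make visit $j$\;
 }
 \For{$\nu=0,\dots,h$ such that $p_\nu\mid t$}{
  In one round, collect $S$ level-$\nu$ uploads and store their average $\hat G_\nu^{\,t}$\;
 }
 $g_t=\hat G_h^{\,t}+\sum_{\nu<h}\big(\hat G_\nu^{\,[t]_{p_\nu}}-\hat G_{\nu+1}^{\,[t]_{p_\nu}}\big)$\;
 $w_{t+1}=w_t-r^2g_t/\|g_t\|$, with no movement if $g_t=0$\;
}
Output the $w_t$ with the smallest $\|g_t\|$\;
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\textit{Time.} There are at most $2N/P_j$ rounds for visit $j<\bar R$, and at most $2N/p_\nu$ rounds for level $\nu$. These counts sum to $O(N)$. A visit takes at most $2b_j+2$ calls. By \eqref{eq:grid},
\[
T\le CN\Big(1+\sum_{j<\bar R}2^j\frac{\delta_{j-1}^2}{\delta_j}+\sum_{\nu=0}^h\Big(\frac34\Big)^{\nu}\frac{\delta_{\bar R-1}^2}{\delta_{\bar R}}\Big)\le CN\kappa\le C\epsilon^{-e_R}.
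\]
Since $\delta_j\le3^{-j}$, each UE makes $O(r^{-2})=O(\epsilon^{-1/2})$ calls.

\textit{Sampling error.} Suppose that the UEs were assigned independently, with fresh samples for every upload. This changes the law of the run by at most $\epsilon^{-8.8}/n=o(\epsilon)$ in total variation. Nothing computed for an upload is used before that upload is sent. Hence, given the uploads of earlier iterations, $\hat G_\nu^{\,t}$ averages $S$ independent vectors with mean $G_\nu(w_t)$. By Chebyshev's inequality, all these averages are within $r^2/h$ of their means, except with probability $CNh^3/(Sr^4)=o(\epsilon)$. Assume this event.

\textit{Bias.} Each $p_\nu$ divides each $P_j$, so iterations $t$ and $[t]_{p_\nu}$ have the same anchors. Up to a sampling error of at most $3r^2$, the vector $g_t-\nabla F(w_t)$ therefore equals
\[
\mathcal B_0(w_t)+\sum_{\nu<h}\Big[(\mathcal B_\nu-\mathcal B_{\nu+1})(w_{[t]_{p_\nu}})-(\mathcal B_\nu-\mathcal B_{\nu+1})(w_t)\Big].
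\]
The two points in the $\nu$th summand are at most $p_\nu r^2=3^{-\nu}r$ apart. Lemma~\ref{lem:bias} bounds that summand by $C(2/3)^\nu r^2$. Thus $\|g_t-\nabla F(w_t)\|\le Cr^2$ for all $t$.

\textit{Descent.} Smoothness gives $F(w_{t+1})\le F(w_t)-r^2\|g_t\|+Cr^4$. Summing over $t$ yields
\[
\min_t\|g_t\|\le\frac{\Delta}{Nr^2}+Cr^2 .
\]
So $\|\nabla F(\hat w)\|\le C_1r^2$ with $C_1$ independent of $c_1$. Take $c_1=1/(2C_1)$. Since $\|\nabla F\|\le2B$ everywhere, $\E\|\nabla F(\hat w)\|^2\le\epsilon/4+o(\epsilon)\le\epsilon$.
\end{IEEEproof}

\section{Performance under Random Availability}\label{sec:5}

In~\cite{you}, participation is limited by random scheduling. We now drop the visit limit. Instead, each UE is available in each round independently with probability $q$, and only available UEs may be selected. Let $T^*(\epsilon,n,q)$ be the corresponding optimal time.

\begin{cor}\label{cor:random}
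Let $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-10}$ and $1\le R<\infty$.
\begin{enumerate}
\item If $nq^{R+1}\le\epsilon^{2(R+1)}$, then $T^*(\epsilon,n,q)=\Omega(\epsilon^{-e_R})$.
\item If $nq^R\ge\epsilon^{-5}$, then $T^*(\epsilon,n,q)=O(\epsilon^{-e_R})$.
\end{enumerate}
Both conditions hold if $q=n^{-\theta}$ with $\frac1{R+1}<\theta<\frac1R$ and $n$ exceeds a power of $1/\epsilon$ depending on $\theta$.
\end{cor}

\begin{IEEEproof}
1) Time $c\epsilon^{-e_R}$ allows at most $\epsilon^{-3/2}$ rounds. The probability that some UE is available in $R+1$ of them is at most $n(q\epsilon^{-3/2})^{R+1}\le\epsilon$. Regard availability as part of the protocol's randomness, and stop the protocol before it exceeds $R$ visits to a UE. Theorem~\ref{thm:lower} then shows that, on some instance, the original protocol has $T>c\epsilon^{-e_R}$ with probability at least $7/8-1/3-\epsilon\ge1/2$.

2) Run Algorithm~\ref{alg:1} without assigning UEs in advance. In a round for visit $j<\bar R$, select every available UE that made visits $1,\dots,j-1$ for the current anchors. UEs store their partial sums. In an upload round, choose $S$ UEs uniformly among those that are available, made all the current anchor visits, and have never uploaded.

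The number of UEs available in any $\bar R$ prescribed rounds is binomial with mean at least $\epsilon^{-5}$, and at most $\epsilon^{-4.4}$ UEs ever upload. By Chernoff's bound, a shortage occurs with probability $o(\epsilon)$. In that case, stop and output $w_0$. Conditional on no shortage, symmetry makes the uploaders a uniformly random list of distinct UEs, independent of the data. The proof of Theorem~\ref{thm:upper} therefore applies, and the round lengths are unchanged.
\end{IEEEproof}

Table~\ref{tab:1} lists the first regimes. In the limit of large networks, the exponent is a step function of $\theta$.

\begin{table}[h]
\centering
\caption{Optimal learning time for sufficiently large $n$}\label{tab:1}
\begin{tabular}{c|c|c}
\hline
Visit limit $R$ & Equivalent availability $q=n^{-\theta}$ & Learning time\\
\hline
$1$ & $1/2<\theta<1$ & $\Theta(\epsilon^{-5/4})$\\
$2$ & $1/3<\theta<1/2$ & $\Theta(\epsilon^{-13/12})$\\
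$3$ & $1/4<\theta<1/3$ & $\Theta(\epsilon^{-29/28})$\\
$\infty$ & $\theta=0$ & $\Theta(\epsilon^{-1})$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:6}

With enough UEs and unrestricted dimension, the learning time $O(\epsilon^{-4})$ of~\cite{you} can be reduced to order $\epsilon^{-e_R}$ and no further. Each additional visit per UE roughly halves the excess exponent $e_R-1$.

These are worst-case results for large systems. We have not optimized the requirement $n\ge\epsilon^{-10}$, and our hard instance has dimension superpolynomial in $1/\epsilon$. We have not determined the optimal time for few uplink channels, for low-dimensional models, or for an oracle that returns a full Hessian at unit cost.

\section*{Appendix}

We prove Theorem~\ref{thm:lower}. The notation is independent of Section~\ref{sec:4}. Here $C$ and $O(\cdot)$ depend only on $\alpha$. We first fix a small constant $\lambda>0$, depending on the constants in the assumptions, and then take $\epsilon_0$ small. Let $1/r$ be the largest integer with $\lambda^2r^4\ge128\epsilon$. Put
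\[
D=r^{-3},\qquad \kappa=r^{-1/(2^R-1)},\qquad c_0=\frac{\alpha^2\lambda^2}{96},\qquad \bar c=\frac{c_0\kappa}{64r},\qquad \mathcal T=\bar cD,
\]
with $\kappa=1$ if $R=\infty$. Then $\mathcal T\ge c\epsilon^{-e_R}$. We construct a random instance that defeats every protocol stopped at time $\mathcal T$.

\subsection*{A. The Hard Instance}

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\pi_a(v)=\chi(\|v\|/a)v$. This map has norm at most $2a$, and its $k$th derivative has norm at most $Ca^{1-k}$ for $1\le k\le3$. The radial map $v\mapsto\chi(\|v\|)$ and the coordinatewise map $v\mapsto(\chi(v_s))_s$ have their first three derivatives bounded by $C$. All these bounds are in operator norm and do not depend on the dimension.

\textit{Gates.} Fix a smooth nonincreasing function $\psi$ that is constant on $(-\infty,-2]$, vanishes on $[4,\infty)$, and has $\psi'=-12$ on $[-1,3]$. For $\xi\in\R^D$, $b\in[0,1]$ and $1\le j\le D$, define
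\begin{align*}
\Theta_j(\xi)&=\chi\big(2\|(\chi(\xi_s-4))_{s<j}\|\big),\\
\Omega_j(\xi)&=\chi\big(2\|(1-\chi(\xi_s))_{s>j}\|\big),\\
H_j(\xi,b)&=\Theta_j(\xi)\,\psi(\xi_j)\,\big[1-(1-b)\Omega_j(\xi)\big].
\end{align*}
The gate $\Theta_j$ is $0$ if some earlier coordinate is at most $5$, and is $1$ if all earlier coordinates are at least $6$. The gate $\Omega_j$ is nonincreasing in each coordinate. It is $1$ if all later coordinates are at most $1$, and is $0$ if one of them is at least $2$.

The functions $H_j\ge0$ are supported in the disjoint closed sets $\{\xi_j\le4,\ \xi_s\ge5\text{ for all }s<j\}$. They and their first three derivatives are bounded by an absolute constant. Fix an absolute constant $A\ge3$ with $\|\nabla_\xi H_j\|\le A-1$.

\textit{Link lengths.} If $\kappa\ge4$, define
\[
J_a^*=r^{-1}4^a\kappa^{1-2^a},\qquad J_a=\lceil J_a^*\rceil\qquad(0\le a\le R).
\]
The $J_a^*$ are nonincreasing from $1/r$ to $4^R$, and
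\begin{equation}\label{eq:J}
4^{-a}(J_a^*)^2=\frac{\kappa}{4r}J_{a+1}^* .
\end{equation}
If $\kappa<4$, define only $J_0=1/r$. In both cases, let
\[
\ell_j=A+7+\max\{2^{-a}J_a:\ J_a\text{ divides }j\},
\]
where an empty maximum is $0$. Then $\ell_j\le2/r$ and $\sum_j\ell_j\le(A+9)D$. Hence $(\sum_j\ell_j^2)^{1/2}\le Cr^{-2}$.

\textit{Link potentials.} Fix a smooth nondecreasing function $\varpi\ge-A-1$ that is constant near $-\infty$ and has $\varpi(s)=s$ for $s\ge-A$. Define $V_j$ by $V_j(0)=0$ and
\[
V_j'(s)=\chi(s-1)\,s+\big(1-\chi(s-1)\big)\varpi(s-\ell_j).
\]
Then
\begin{equation}\label{eq:V}
\begin{aligned}
&V_j'(s)=s\quad(s\le2),&&V_j'(s)\le3\quad(s\le3),\\
&V_j'(s)\le-A\quad(3\le s\le\ell_j-A),\qquad&&V_j'(s)=s-\ell_j\quad(s\ge\ell_j-A).
\end{aligned}
\end{equation}
Also $V_j\ge-(A+1)\ell_j$. The function $h_j(s)=V_j(s)-s^2/2$ vanishes for $s\le2$ and satisfies $|h_j'|\le2\ell_j$ and $|h_j''|,|h_j'''|\le C$.

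\textit{Hidden directions.} The model is $w=(x,y)$, with $x\in(\R^{M_1})^D$ and $y=(y_1,\dots,y_n)\in(\R^{M_2})^n$. We will choose $M_1$ large and then $M_2$ large. Write $z=x/r$. Let $u_j$ be a uniformly random standard basis vector in the $j$th block of $x$, independently over $j$. For $\Lambda=C_2r^{-2}$, put
\[
\xi_j(z)=\langle u_j,\pi_\Lambda(z)\rangle,\qquad z^j=\sum_{s<j}\ell_su_s .
\]
Choose the absolute constant $C_2$ so large that $\|z^j\|\le\Lambda$ and that $\sum_jh_j(\xi_j)+\sum_j\theta_jH_j(\xi,b_j)$ has $z$-gradient of norm at most $\Lambda/2$ for all $\theta_j,b_j\in[0,1]$.

Let $Q$ be the radial function with $Q(0)=0$ and radial derivative $\int_0^{\|z\|}\chi(s/\Lambda)\,ds$. It equals $\|z\|^2/2$ for $\|z\|\le\Lambda$. Its radial derivative lies in $[\Lambda,2\Lambda]$ for $\|z\|\ge\Lambda$.

\textit{Features.} Let $p=\lceil r^2\Lambda^2\rceil$, and define
\[
\omega(v)=\frac{(1,v)}{\sqrt{1+\|v\|^2}},\qquad \phi(x)=\omega(x/\sqrt p)^{\otimes p}.
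\]
For a subspace $W$ of the $x$-space, put $\mathcal H(W)=(\R\oplus W)^{\otimes p}$. We write $\phi'$ for the Jacobian of $\phi$.

\begin{lem}\label{lem:feature}
We have $\|\phi\|=1$, and the first three derivatives of $\phi$ are bounded by an absolute constant. If $x,v\in W$, then $\phi(x)$ and $\phi'(x)v$ lie in $\mathcal H(W)$. For every $x$ with $\|x\|^2\le p$,
\[
\dist(\phi(x),\mathcal H(W))^2\ge\tfrac13\min\{1,\dist(x,W)^2\}.
\]
\end{lem}

\begin{IEEEproof}
For a unit vector $e$, let $\mathcal K(s,t)=\langle\omega(x/\sqrt p+se),\omega(x/\sqrt p+te)\rangle$. The squared norm of the $k$th derivative of $\phi$ along $e$ is
\[
\partial_s^k\partial_t^k\exp\big(p\log\mathcal K(s/\sqrt p,t/\sqrt p)\big)\Big|_{s=t=0}.
\]
At the origin, $\mathcal K$ equals $1$, its gradient vanishes, and its derivatives of order at most six are bounded by an absolute constant. So the exponent and its gradient vanish there, and its derivatives of order $2\le k'\le6$ are at most $Cp^{1-k'/2}\le C$. Polarization gives the derivative bounds.

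The membership claim follows from the product rule. Finally, the projection of $\phi(x)$ onto $\mathcal H(W)$ has squared norm
\[
\Big(1-\frac{\dist(x,W)^2}{p+\|x\|^2}\Big)^p\le e^{-\dist(x,W)^2/2},
\]
and $1-e^{-s/2}\ge\frac13\min\{1,s\}$ for $s\ge0$.
\end{IEEEproof}

\textit{Losses.} Let $\Gamma_1,\dots,\Gamma_n$ be independent matrices from the feature space to $\R^{M_2}$ with i.i.d.\ $\mathcal N(0,1/M_2)$ entries. A sample $\Xi$ is an independent matrix with the same law. The \textit{key} of UE $i$ for link $j$ is
\[
c_{ij}=\alpha\lambda\,\Gamma_i\phi(rz^j).
\]
With $j\equiv i$ denoting equal parity, define
\begin{align}
E_i(z,y_i)&=Q(z)+\sum_jh_j(\xi_j(z))+\sum_{j\equiv i}H_j\Big(\xi(z),\chi\big(\|y_i-c_{ij}\|/r\big)\Big),\label{eq:E}\\
l_i(x,y;\Xi)&=\lambda r^3E_i(x/r,y_i)-\lambda\big\langle\pi_1(y_i),(\Gamma_i+\Xi)\phi(x)\big\rangle+\lambda\sqrt{1+\|y\|^2}.\label{eq:loss}
\end{align}
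The mean loss $f_i$ is \eqref{eq:loss} with $\Xi=0$. Without the gates, each corner $z^j$ would be a local minimum of $E_i$. An exact adaptation step from $(rz^j,0)$ moves $y_i$ onto the key, where $H_j$ supplies a downward slope along $u_j$.

Let $\mathcal G$ be the event that $\|\Gamma_i^\top\Gamma_i-I\|\le r^2$ for all $i$. The number of columns does not depend on $M_2$. By the law of large numbers, $\Prob(\mathcal G)\ge3/4$ and $\E\|\Xi\|^2\le2$ for large $M_2$.

\begin{lem}\label{lem:admissible}
On $\mathcal G$, the first three derivatives of each $f_i$ are bounded by $C\lambda$, and the instance is admissible.
\end{lem}

\begin{IEEEproof}
In the variables $(z,y_i/r)$, the first derivative of $E_i$ is $O(\Lambda)$, and the second and third are $O(1)$. Here we use the disjoint supports of the $H_j$. We also use that, in the higher-order chain rule, the $O(\Lambda)$ gradient of $\sum_jh_j$ multiplies only derivatives of $\pi_\Lambda$ of size $O(1/\Lambda)$. So the first term of \eqref{eq:loss} has derivatives of sizes $O(\lambda)$, $O(\lambda r)$ and $O(\lambda)$. By Lemma~\ref{lem:feature}, the other terms of $f_i$ have derivatives $O(\lambda)$. The gradient and Hessian noise are centered and have norm at most $C\lambda\|\Xi\|$.

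For $\|z\|\le\Lambda$, we have $E_i\ge\sum_jV_j(\xi_j)\ge-Cr^{-3}$. Outside this ball, $E_i$ increases radially. Thus $f_i\ge-C\lambda$ everywhere, while $F_i(0)\le f_i(0)+C\lambda^2\le C\lambda$. All the assumptions follow for small $\lambda$.
\end{IEEEproof}

\subsection*{B. The Gradient Is Large Before the Last Link}

\begin{lem}\label{lem:landscape}
Let $\xi_D(z)\le1$. Let $\theta_j\in[1/3,1]$ and $b_j\in[0,1]$ be numbers such that $b_j=1$ whenever $\|z-z^j\|\le4$. Then the function
\[
\mathcal E=Q+\sum_jh_j(\xi_j)+\sum_j\theta_jH_j(\xi,b_j)
\]
satisfies $\|\nabla\mathcal E(z)\|\ge1$.
\end{lem}

\begin{IEEEproof}
Suppose $\|\nabla\mathcal E(z)\|<1$. The choice of $\Lambda$ gives $\|z\|<\Lambda$. Near $z$ we therefore have
\[
\mathcal E=\tfrac12\|z_\perp\|^2+\sum_sV_s(\xi_s)+\sum_s\theta_sH_s ,
\]
where $z_\perp$ is the component orthogonal to all the $u_s$. Write $\partial_s$ for the derivative of $\mathcal E$ along $u_s$ at $z$.

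No $\xi_s$ lies in $[3,\ell_s-A]$, since there $\partial_s\le-A+(A-1)$. Let $j$ be the first index with $\xi_j<3$. All earlier coordinates satisfy $\xi_s>\ell_s-A\ge7$. Hence, near $z$, we have $\Theta_j=1$ and $H_s=0$ for $s\ne j$. By \eqref{eq:V} and the monotonicity of $\psi$ and $\Omega_j$,
\[
\partial_s=\xi_s-\ell_s\ \ (s<j),\qquad \partial_j\le V_j'(\xi_j),\qquad \partial_s\ge V_s'(\xi_s)\ \ (s>j).
\]
It follows that $\xi_j\in(-1,3)$ and that no later coordinate lies in $[1,2]$.

If a later coordinate exceeds $2$, then $\Omega_j=0$. Otherwise $\Omega_j=1$ near $z$, and $\partial_s=\xi_s$ for all $s>j$. In this second case, $z-z^j$ and $\nabla\mathcal E(z)$ have the same component orthogonal to $u_j$. So $\|z-z^j\|\le4$ and $b_j=1$. In both cases the bracket in $H_j$ equals $1$. Therefore $\partial_j\le3-12\theta_j\le-1$, a contradiction.
\end{IEEEproof}

\begin{lem}\label{lem:large}
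On $\mathcal G$, every $(x,y)$ with $\xi_D(x/r)\le1$ satisfies $\|\nabla F(x,y)\|\ge\lambda r^2/4\ge\sqrt{8\epsilon}$.
\end{lem}

\begin{IEEEproof}
Suppose first that $\|y\|\ge1$. By Lemma~\ref{lem:admissible}, $\|\nabla F_i-\nabla f_i\|\le C\lambda^2$. Also $\nabla_yf_i$ equals $\lambda y/\sqrt{1+\|y\|^2}$ plus a vector of norm $O(\lambda)$ in block $i$. Hence
\[
\|\nabla_yF\|\ge\lambda/\sqrt2-C\lambda/\sqrt n-C\lambda^2\ge\lambda/2 .
\]

Now let $\|y\|\le1$. In the argument of $\nabla F_i$, replace the block $y_i$ by $0$. Doing this for every $i$ changes the average gradient by at most
\begin{equation}\label{eq:replace}
\frac Cn\sum_i\|y_i\|\le\frac{C}{\sqrt n}\le C\epsilon\le\lambda r^2/4 .
\end{equation}
Since $\|c_{ij}\|\ge\alpha\lambda/2>2r$, the function $E_i$ does not depend on $y_i$ near $y_i=0$. The adapted point of UE $i$ thus has
\[
\tilde z=z-\alpha\lambda r\nabla_zE_i(z,0),\qquad \tilde x=r\tilde z,\qquad \tilde y_i=\alpha\lambda\Gamma_i\phi(x),
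\]
and its other blocks do not depend on $x$. As $\|\tilde y_i\|<1$,
\begin{equation}\label{eq:Fi}
F_i=\lambda r^3E_i(\tilde z,\tilde y_i)-\alpha\lambda^2\big\langle\Gamma_i\phi(x),\Gamma_i\phi(\tilde x)\big\rangle+\lambda\sqrt{\beta_i+\|\tilde y_i\|^2},
\end{equation}
where $\beta_i\ge1$ does not depend on $x$.

Let $\theta_j$ be the fraction of UEs with $i\equiv j$, and let $b_j$ be the average of $\chi(\|\tilde y_i-c_{ij}\|/r)$ over them. If $\|z-z^j\|\le4$, then $\|\tilde y_i-c_{ij}\|\le C\lambda r\le r$, so $b_j=1$. Since $H_j$ is affine in $b$, Lemma~\ref{lem:landscape} gives
\[
\frac1n\sum_i\nabla_zE_i(z,\tilde y_i)=\nabla\mathcal E(z),\qquad \mu:=\|\nabla\mathcal E(z)\|\ge1 .
\]
The functions $E_i$ and $\mathcal E$ differ only in their gate terms, so $\|\nabla_zE_i(z,\cdot)\|\le\mu+C\le C\mu$. Consequently $\|\tilde z-z\|\le C\lambda r\mu$. We also have $\partial\tilde z/\partial z=I+O(\lambda r)$, $\nabla_{y_i}E_i=O(1/r)$ and $\partial\tilde y_i/\partial x=O(\lambda)$. The first term of \eqref{eq:Fi} therefore has $x$-gradient
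\[
\lambda r^2\big[\nabla_zE_i(z,\tilde y_i)+O(\lambda\mu)\big].
\]
The inner product in the second term equals
\[
1-\tfrac12\|\phi(x)-\phi(\tilde x)\|^2+\big\langle\phi(x),(\Gamma_i^\top\Gamma_i-I)\phi(\tilde x)\big\rangle .
\]
Its $x$-gradient is $O(\|x-\tilde x\|+r^2)=O(r^2\mu)$. Likewise, $\|\Gamma_i\phi(x)\|^2$ has gradient $O(r^2)$, so the third term has gradient $O(\lambda^3r^2)$.

The average of the $x$-gradients of \eqref{eq:Fi} is thus $\lambda r^2[\nabla\mathcal E(z)+O(\lambda\mu)]$. Its norm is at least $\lambda r^2/2$ for small $\lambda$. Subtracting \eqref{eq:replace} completes the proof.
\end{IEEEproof}

\subsection*{C. At Most One Link Is Found per Round}

Condition on the protocol's internal randomness. Stop it at time $\mathcal T$ by having each UE halt when the remaining budget is used up. Each UE then makes at most $\mathcal T$ calls. A call of UE $i$ at $(x,y)$ \textit{opens} link $j$ if $j\equiv i$ and $\|y_i-c_{ij}\|\le2r$.

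For $0\le a\le D$, obtain $l_i^{[a]}$ from $l_i$ by setting $\xi_j=0$ and deleting $H_j$ for every $j>a$. It does not depend on $u_{a+1},\dots,u_D$. We have the following property.

\begin{quote}
$(\ast)$ If a call has $\xi_j<1$ for all $j>a$ and does not open $a+1$, then $l_i=l_i^{[a]}$ near the queried point.
\end{quote}

Indeed, for $j>a$, both $h_j(\xi_j)$ and $1-\chi(\xi_j)$ vanish nearby. For $j>a+1$, so does $\Theta_j$. The term $H_{a+1}$ is either absent or has $b=0$ and $\Omega_{a+1}=1$.

Define an \textit{ideal run} with a level that starts at $0$. In a round at level $a$, each UE is answered with $l_i^{[a]}$ until it opens $a+1$. That call, and its later calls in the round, are answered with $l_i^{[a+1]}$. If some UE opens $a+1$, we denote the round by $k_{a+1}$ and raise the level to $a+1$ after the round.

A call is \textit{$s$-blind} if it is made at a level below $s-1$, or at level $s-1$ with no earlier opening of $s$ by the same UE in that round. In particular, all calls before round $k_s$ are $s$-blind. Let $W_s$ be the span of $u_1,\dots,u_{s-1}$ and the $x$-parts of the points and directions of all $s$-blind calls. If level $s$ is never reached, include the $x$-part of the output, if there is one.

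The keys $c_{ij}$ with $j\le s$ depend on the hidden directions only through $u_1,\dots,u_{s-1}$. So $W_s$ is independent of $u_s$. Writing $\Pi_W$ for the orthogonal projection onto $W$, we get
\[
\E\|\Pi_{W_s}u_s\|^2\le\frac{D+2n\mathcal T+1}{M_1}.
\]
For large $M_1$, Markov's inequality shows that with probability at least $7/8$,
\begin{equation}\label{eq:blind}
\|\Pi_{W_s}u_s\|\le\frac1{4\Lambda}\qquad\text{for all }s .
\end{equation}

On this event, $|\xi_s|\le1/2$ on $W_s$. Consider a round at level $a$. A call answered with $l_i^{[a]}$ is $j$-blind for all $j>a$ and does not open $a+1$. A call answered with $l_i^{[a+1]}$ is $j$-blind for all $j>a+1$, and by parity it cannot open $a+2$. By $(\ast)$, all ideal answers are correct, so the ideal and real runs coincide. Moreover, unless level $D$ is reached, any output has $\xi_D\le1/2$.

\subsection*{D. Opening a Link Requires Recent Work}

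\begin{lem}\label{lem:key}
For large $M_2$, with probability at least $3/4$, both \eqref{eq:blind} and the following statement hold. If a UE opens $j$ in round $k_j$, then for every $s<j$ it makes more than $c_0\ell_s^2$ calls in rounds $k_s,\dots,k_j$.
\end{lem}

\begin{IEEEproof}
Fix $i$ and $s$. We may assume $c_0\ell_s^2\ge1$, since otherwise the opening call itself suffices. Condition on all the $u_j$, and on the matrices and samples of all other UEs. Number the samples of UE $i$ in order of first use, and let $X=(\Gamma_i,\Xi_1,\dots,\Xi_{\lceil\mathcal T\rceil})$. This is an isotropic Gaussian vector.

Consider a modified run in which UE $i$'s factors $\chi(\|y_i-c_{ij}\|/r)$ are replaced by $0$ for all $j>s$. Its calls agree with those of the real run up to and including its first call that opens a link beyond $s$.

Give an observer the vectors $\Gamma_i\phi(rz^j)$ for $j\le s$. At a call of UE $i$ with point $(x,y)$, direction $(v_x,v_y)$ and matrix $Z=\Gamma_i+\Xi$, also give the observer
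\begin{equation}\label{eq:measure}
Z\phi(x),\qquad Z\phi'(x)v_x,\qquad Z^\top y_i,\qquad Z^\top(v_y)_i .
\end{equation}
These data determine the answer in the modified run. This follows by differentiating \eqref{eq:loss}, because $\pi_1(y_i)$ and $\pi_1'(y_i)(v_y)_i$ lie in the span of $y_i$ and $(v_y)_i$. The whole run is thus determined by adaptively chosen linear measurements of $X$. By successive Gaussian conditioning, the conditional law of $X$ is that of a known vector plus an isotropic Gaussian, of variance $1/M_2$ per direction, on the common kernel of the measurements.

Condition on the observations preceding the $t$th call of UE $i$. They determine that call. Let $\tau\le t-1$ be the largest integer such that
\[
W=\operatorname{span}\{u_1,\dots,u_{s-1},\ \text{the vectors }x,v_x\text{ of the first $\tau$ calls of UE }i\}
\]
satisfies $\|\Pi_Wu_s\|\le1/(4\Lambda)$. The value $\tau=0$ always qualifies. For $j>s$,
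\[
\dist(rz^j,W)\ge r\langle u_s,z^j-\Pi_Wz^j\rangle\ge r\ell_s-r/4\ge r\ell_s/2 .
\]
Let $g$ be the component of $\phi(rz^j)$ orthogonal to $\mathcal H(W)$, and put $\hat g=g/\|g\|$. Since $r\ell_s\le2$, Lemma~\ref{lem:feature} gives $\|g\|^2\ge r^2\ell_s^2/12$.

Let $Y\subset\R^{M_2}$ be spanned by the vectors $y_i,(v_y)_i$ of the first $t-1$ calls, so that $\dim Y\le2\mathcal T$. Let $\mathcal S$ index the samples used in calls $\tau+1,\dots,t-1$, so that $1+|\mathcal S|\le t-\tau$. For $e\perp Y$, perturb $X$ by adding $e\hat g^\top$ to $\Gamma_i$ and subtracting it from each sample in $\mathcal S$. This changes none of the observations:
\begin{itemize}
\item For the calls after $\tau$, the matrix $Z$ is unchanged.
\item For the first $\tau$ calls, \eqref{eq:measure} is unchanged because $\hat g\perp\mathcal H(W)$ and $e\perp Y$.
\item The initial vectors are unchanged because $z^1,\dots,z^s\in W$.
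\end{itemize}
These perturbations therefore form a subspace of the kernel. The one indexed by $e$ has squared norm $(1+|\mathcal S|)\|e\|^2$ and changes $c_{ij}$ by $\alpha\lambda\|g\|e$. Hence, conditionally, $c_{ij}$ is the sum of two independent vectors, one of which is a centered isotropic Gaussian on $Y^\perp$ with variance per direction
\[
\frac{\alpha^2\lambda^2\|g\|^2}{M_2(1+|\mathcal S|)}\ge\frac{8r^2}{M_2}\cdot\frac{c_0\ell_s^2}{t-\tau}.
\]

Among balls of a given radius, a centered Gaussian gives the greatest mass to the centered one~\cite{anderson}. So if $t-\tau\le c_0\ell_s^2$, the conditional probability that call $t$ opens $j$ is at most the probability that a chi-square variable with at least $M_2-2\mathcal T$ degrees of freedom is at most $M_2/2$. This tends to $0$ as $M_2\to\infty$.

Take a union bound over the at most $nD^2\mathcal T$ choices of $(i,s,j,t)$. For large $M_2$, the following holds with probability at least $7/8$ in the real run, for all $i$ and $s$ under consideration: if $t$ is the first call of UE $i$ that opens a link beyond $s$, then $t-\tau>c_0\ell_s^2\ge1$.

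Suppose that \eqref{eq:blind} also holds. Since $\tau<t-1$ is maximal, the first $\tau+1$ calls cannot all be $s$-blind. So call $\tau+1$ occurs in round $k_s$ or later. If the UE opens $j>s$ in round $k_j$, then call $t$ occurs no later than that round. All $t-\tau$ calls thus lie in rounds $k_s,\dots,k_j$.
\end{IEEEproof}

\subsection*{E. Counting Visits}

Assume the event of Lemma~\ref{lem:key}, and suppose that level $D$ is reached by time $\mathcal T=\bar cD$. Let $t_j$ be the elapsed time at the end of round $k_j$, with $t_0=0$. Choose $j\in\{0,\dots,D\}$ to minimize $t_j-2\bar cj$. Comparison with the index $D$ gives $-2\bar cj\le-\bar cD$, so $j\ge D/2>J_0+1$. Comparison with smaller indices gives
\begin{equation}\label{eq:window}
t_j-t_{j-b}\le2\bar c\,b\qquad(0\le b\le j).
\end{equation}

Fix a UE that opens $j$ in round $k_j$. For each scale $a$, define the window of rounds
\[
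I_a=\{k:\ k_{j-J_a-1}<k\le k_j\}.
\]
These windows are nested, and by \eqref{eq:window} the duration of $I_a$ is at most $4\bar cJ_a$. Some $s\in\{j-J_a,\dots,j-1\}$ is a multiple of $J_a$, and it has $\ell_s\ge2^{-a}J_a$. By Lemma~\ref{lem:key}, the UE makes more than $c_04^{-a}J_a^2$ calls in $I_a$.

If $\kappa<4$, this is impossible for $a=0$, because the duration of $I_0$ is at most $4\bar cJ_0=c_0\kappa J_0^2/16<c_0J_0^2$.

If $\kappa\ge4$, then for each $a<R$, identity \eqref{eq:J} bounds the duration of $I_{a+1}$ by
\[
8\bar cJ_{a+1}^*=\frac{c_0\kappa}{8r}J_{a+1}^*<c_04^{-a}J_a^2 .
\]
So the calls required in $I_a$ do not fit into $I_{a+1}$. The UE must have a visit in each of the disjoint sets $I_a\setminus I_{a+1}$ for $a=0,\dots,R-1$. It also has a visit in round $k_j\in I_R$. This makes $R+1$ visits, a contradiction.

Thus, with probability at least $3/4$, level $D$ is not reached by time $\mathcal T$, and any output produced by then has $\xi_D\le1$. Since $\Prob(\mathcal G)\ge3/4$, the complementary event has probability at most $1/3$ conditional on $\mathcal G$. On $\mathcal G$, the instance is admissible by Lemma~\ref{lem:admissible}, and such an output has $\|\nabla F(\hat w)\|^2\ge8\epsilon$ by Lemma~\ref{lem:large}.

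The choices of $M_1$ and $M_2$ did not depend on the protocol. Averaging over its internal randomness, and then fixing a suitable realization of the $u_j$ and $\Gamma_i$ in $\mathcal G$, gives \eqref{eq:lower}. This proves Theorem~\ref{thm:lower}. \hfill$\blacksquare$

\end{document}
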